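# The Shortest Power-Complementary Window for Measuring a Power Spectral Density at a Multiple Zero

Claude

*Autonomous unpublished manuscript*

## Overview

Repp [1] constructs real windows for an $M$-point DFT whose spectra are power complementary and vanish at the nonzero DFT frequencies. At length $NM$ their spectra decay with the $N$-th power of frequency. This decay is intended for measuring a power spectral density at a zero of order $2B$.

We keep both exact conditions and first show that any length factor greater than one permits decay of every order, uniformly in $M$. We then determine the length needed for the measurement itself. For a fixed relative error and $B\to\infty$, the least length is asymptotic to $\frac2\pi\cot(\frac{\pi}{2M})\,B\ln B$, uniformly in $M\ge2$. The windows of [1] need a length of order at least $MB^2$. If $M\to\infty$ as well, we also find the second asymptotic term, in terms of Bessel functions.

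For fixed $M$ and $B$, the least error is asymptotic to an explicit constant times $N^{-2}$. The error of the windows of [1] is at least of order $N^{-1}$.

## 1 Introduction

The measurement method of [1] estimates a transfer function and a noise spectrum from the same windowed data. The duration of each measurement grows with the window length. We ask how short the window can be for a prescribed accuracy.

### 1.1 Requirements on the window

Let $M\ge2$. A window of length $L$ is a real sequence $f(0),\dots,f(L-1)$, with spectrum $F(\Omega)=\sum_k f(k)e^{-i\Omega k}$. Call it *admissible* if
$$
\sum_{\mu=0}^{M-1}\Big|F\Big(\Omega-\frac{2\pi\mu}M\Big)\Big|^2=M^2\quad(\Omega\in\mathbb R),\qquad F(0)=M,\qquad F\Big(\frac{2\pi\mu}M\Big)=0\quad(0<\mu<M).
$$
These are conditions (2.20) and (2.27) of [1].

For a spectral density $\Phi$, the desired value and the expected measured value in bin $\mu$ are
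$$
\bar\Phi(\mu)=\frac M{2\pi}\int_{-\pi/M}^{\pi/M}\Phi\Big(\frac{2\pi\mu}M-\Omega\Big)d\Omega,\qquad
\tilde\Phi(\mu)=\frac1{2\pi M}\int_{-\pi}^{\pi}\Phi\Big(\frac{2\pi\mu}M-\Omega\Big)|F(\Omega)|^2d\Omega .
$$
The remaining requirement in [1, §2.2] is that these be close for the test spectrum $\Phi=\sin^{2B}(\Omega/2)$, where $B$ is a positive integer. For this spectrum put
$$e_B(f)=\tilde\Phi(0)/\bar\Phi(0)-1 .$$

We also use a stronger measure. Let $e_B^*(f)$ be the supremum of $|\tilde\Phi(\mu)/\bar\Phi(\mu)-1|$ over all bins and all positive linear combinations $\Phi$ of the spectra
$$\sin^{2m}\big((\Omega-\Omega_0)/2\big),\qquad m=0,\dots,B,\quad\Omega_0\in\mathbb R .$$
Let $L(M,B,\varepsilon)$ and $L^*(M,B,\varepsilon)$ be the least lengths of admissible windows with $e_B\le\varepsilon$ and $e_B^*\le\varepsilon$, respectively.

### 1.2 Results

The first result, which is the elementary one, removes the link in [1] between length and decay order.

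**Theorem 1.** Let $\lambda>1$. For every $M\ge2$ there is an admissible window of length at most $\lceil\lambda M\rceil$ such that, for every $J\ge1$,
$$|F(\Omega)|\le C_{\lambda,J}\,M\,(1+M|\Omega|)^{-J}\qquad(|\Omega|\le\pi).$$
The constants do not depend on $M$.

The main result concerns the error itself. With the modified Bessel functions $I_\nu,K_\nu$, define
$$E(r)=\pi^2\int_0^\infty\frac{I_\nu(r)}{K_\nu(r)}\,d\nu\qquad(r>0).$$
The integrand decays faster than exponentially in $\nu$, and increases strictly from $0$ to $\infty$ with $r$. Hence each $\varepsilon>0$ determines a unique $r_\varepsilon$ with $E(r_\varepsilon)=\varepsilon$.

**Theorem 2.** Fix $\varepsilon>0$ and put $\delta_M=(7+6\ln M)/M$. As $B\to\infty$, uniformly in $M\ge2$,
$$
\ln\frac{4B}{\pi r_\varepsilon}-\delta_M-o(1)\;\le\;
\frac{L(M,B,\varepsilon)}{\frac{2B}\pi\cot\frac\pi{2M}}\;\le\;
\frac{L^*(M,B,\varepsilon)}{\frac{2B}\pi\cot\frac\pi{2M}}\;\le\;
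\ln\frac{4B}{\pi r_\varepsilon}+o(1).
$$
In particular, both lengths are asymptotic to $\frac2\pi\cot(\frac\pi{2M})B\ln B$. If also $M\to\infty$, at any rate, both equal
$$\frac{2B}\pi\cot\frac\pi{2M}\,\Big(\ln\frac{4B}{\pi r_\varepsilon}+o(1)\Big).$$

**Theorem 3.** Fix $M\ge2$ and $B\ge1$. As $L\to\infty$, the infimum of $e_B$ over admissible windows of length at most $L$ is
$$
\Big(\frac{2\pi^2B\cot\frac\pi{2M}}{3MZ_B}+o(1)\Big)\Big(\frac ML\Big)^2,\qquad
Z_B=\int_{-\pi}^{\pi}\Big(\frac{\sin(\omega/2M)}{\sin(\pi/2M)}\Big)^{2B}d\omega .
$$

**Proposition 4.** For $M\ge2$, $B\ge1$ and length factor $N\ge3$, the window of [1, Chapter 6] has $e_B\ge B^2/(6N)$.

Thus the order $MB^2$ for the length is replaced by the optimal order $MB\ln B$. The error rate $N^{-1}$ is replaced by the optimal rate $N^{-2}$.

### 1.3 Structure of the paper

Section 2 expresses the error through $|F|^2$. Optimizing a linear functional of $|F|^2$ under power complementarity is the compaction filter problem. Kirac and Vaidyanathan [3] solved it analytically for certain two-channel cases, including first-order moving averages. Numerical design at a given length is possible by semidefinite programming [4]. Chen and Zhang [5] found sharp exponents for sampling kernels with a fixed transition band. In our problem the transition band shrinks, and the stopband weight varies with $B$.

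Section 3 constructs the windows. As in [1], a base function gives the squared magnitude, which is then factored. Writing a Nyquist response as a difference of two shifted steps is classical. Our steps use the interpolation of the sign function due to Beurling, Vaaler [6], and Holt and Vaaler [7]; see also [8]. They must be modified so that their difference is nonnegative and has the required zeros.

Section 4 proves the lower bound in Theorem 2. It covers all admissible windows, including real windows from the extended algorithm of [2]. Section 5 proves Theorem 3. Its limiting problem is the known one-sided approximation of $|x|$ [6, 9]. Section 6 treats the windows of [1].

The appendix solves the limiting problem behind Theorem 2. It uses Pólya's theorem on the zeros of $K_{iz}(r)$ [10, 11] and the standard construction of entire multipliers from a prescribed zero density [12].

### 1.4 Conventions and symbols

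We write $z=x+iy$ and $\operatorname{si}x=(\sin x)/x$. *Type* means exponential type. The Poisson integral for the upper half-plane is denoted by $\mathcal P$. Positive constants $c,C$ may change from line to line.

We use the following standard inequality [12, Chapter III]. If $W$ is entire, of type at most $\sigma$, and bounded on $\mathbb R$, then
$$\ln|W(z)|\le\sigma y+\mathcal P[\ln|W|](z)\qquad(y>0).\tag{1.1}$$
Uniformity in $M$ is proved by working along arbitrary sequences $(M,B)$ with $B\to\infty$.

## 2 The measurement error

We first rescale frequency and then estimate how rapidly the test spectra can vary.

### 2.1 Normalized variables

Put $\omega=M\Omega$ and
$$
\alpha=\frac\pi{2M},\quad b=\frac{2B}\pi,\quad\gamma=\frac{B\cot\alpha}{\pi M},\quad
s(\omega)=\frac{|\sin(\omega/2M)|}{\sin\alpha},\quad q_b(x)=\pi b\ln\Big(1+\frac{|x|}b\Big).
$$
Since $\cot\alpha\ge M/2$, we have $\gamma\ge B/(2\pi)$.

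For an admissible window of length $L$, the function $D(\omega)=M^{-2}|F(\omega/M)|^2$ is even, nonnegative and $2\pi M$-periodic. It extends to an entire function of type at most $L/M$, and $\sum_{k=0}^{M-1}D(\omega+2\pi k)=1$. Consequently
$$
Z_Be_B=\int_{-\pi M}^{\pi M}Ds^{2B}\,d\omega-Z_B
=\sum_{k=1}^{M-1}\int_{-\pi}^{\pi}D(\omega+2\pi k)\big[s^{2B}(\omega+2\pi k)-s^{2B}(\omega)\big]d\omega .\tag{2.1}
$$
Every bracket is nonnegative.

The function $s$ is concave on $[0,2\pi M]$, with $s(\pi)=1$ and $2Bs'(\pi)=\pi\gamma$. Moreover
$$s(\pi+x/\gamma)=\Big|\cos w+\frac xb\operatorname{si}w\Big|,\qquad w=\frac xb\tan\alpha .\tag{2.2}$$
Concavity gives $s^{2B}(\pi-u)\le e^{-\pi\gamma u}$ for $0\le u\le\pi$. Hence
$$Z_B\le\frac2{\pi\gamma},\qquad s^{2B}(\pi+x/\gamma)\to e^{\pi x}\quad(B\to\infty).\tag{2.3}$$
The convergence is locally uniform in $x$ and uniform in $M$.

### 2.2 Variation of the test spectra

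For $0\le m\le B$ let $Y_m(v)=\int_{v-\pi}^{v+\pi}s^{2m}\,d\omega$. For $x\ge0$ put
$$\Delta(x)=\sup_{m,v}\frac{|Y_m'(v+x/\gamma)-Y_m'(v-x/\gamma)|}{\gamma\,Y_m(v)} .$$

**Lemma 5.** We have $\Delta(x)\le Ce^{q_b(x)}$ with an absolute constant. For fixed $x$, also $\Delta(x)\le2\pi\sinh\pi x+o(1)$ as $B\to\infty$, uniformly in $M$.

*Proof.* We may assume $m\ge1$ and $0\le v\le\pi M$. Put $\omega_*=\min(v+\pi,\pi M)$. The bin $[v-\pi,v+\pi]$ contains $[\omega_*-\pi,\omega_*]$. Concavity of $\ln s$ and of $s$ gives
$$Y_m(v)\ge s(\omega_*)^{2m}\int_0^\pi s^{2m}\,d\omega\ge\frac{\pi\,s(\omega_*)^{2m}}{2m+1}.\tag{2.4}$$
At distance at most $x/\gamma$ from the bin,
$$s\le s(\omega_*)+s'(\pi)x/\gamma\le s(\omega_*)(1+x/b).$$
The numerator of $\Delta$ consists of four values of $s^{2m}$ at such points. Together with (2.4), this proves the first assertion.

For the second, use
$$(s^{2m})''=2m(2m-1)s^{2m-2}s'^2-\frac{m}{2M^2}s^{2m},\qquad s'^2=\frac{\sin^{-2}\alpha-s^2}{4M^2}\le\frac14 .$$
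Fix $0<\vartheta<1$. Where $s\ge\vartheta$, the inequality $\cos^2\alpha\ge\frac12$ gives $4m^2s'^2/s^2\le\pi^2\gamma^2(2\vartheta^{-2}-1)$. The part of the bin where $s<\vartheta$ contributes at most $2\pi m^2\vartheta^{2m-2}$ to the integral of the first term. By (2.4), this is at most $C_\vartheta Y_m(v)$. Hence
$$|Y_m''|\le\big[\pi^2\gamma^2(2\vartheta^{-2}-1)+B+C_\vartheta\big]Y_m .$$

Since $\vartheta$ is arbitrary, $|Y_m''|\le\beta^2Y_m$ on $\mathbb R$ with $\beta=\pi\gamma(1+o(1))$, uniformly in $m$ and $M$. The even function $h(u)=Y_m(v+u)+Y_m(v-u)$ therefore satisfies $|h''|\le\beta^2h$. Repeated integration gives $h(u)\le h(0)\cosh\beta u$, and then $|h'(u)|\le h(0)\beta\sinh\beta u$. Take $u=x/\gamma$. ∎

## 3 The window sequence

The construction has three steps. Two choices of base function then give Theorem 1 and the upper bound in Theorem 2.

### 3.1 Construction of the window sequence

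#### Step 1: The base function

A *base function* is an even entire function $Q$ of finite type, nonnegative and $O(u^{-2})$ on $\mathbb R$, such that:

- **(Q1)** $Q(it)$ is positive and nondecreasing for $t\ge0$.
- **(Q2)** $Q(u+2\pi)\le Q(u)$ for $u\ge0$.
- **(Q3)** $Q(\pi-u)+Q(\pi+u)\le2Q(0)$ for $0\le u\le\pi$.

#### Step 2: The step function

Let $P$ be even, entire and real on $\mathbb R$, with $P(it)$ positive and nondecreasing for $t\ge0$. Define
$$S_P(u)=\frac12+\frac u\pi\int_0^\infty\frac{P(u)/P(it)-1}{u^2+t^2}\,dt .$$
The integrand is entire in $u$. Some circle about $u$, with radius in $[1,6]$, has distance at least one from $\pm it$. The maximum principle therefore bounds the integrand by
$$\rho(u)=1+\max_{|w-u|\le6}|P(w)|/P(0).$$
For $t\ge2|u|+1$ it is bounded by $2\rho(u)/t^2$. Thus $S_P$ is entire and $|S_P(u)|\le C(1+|u|)^2\rho(u)$. In particular its type does not exceed that of $P$. From the definition,
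$$
S_P(u)+S_P(-u)=1,\qquad S_P(u)=\frac{P(u)}\pi\int_0^\infty\frac{dv}{(1+v^2)P(iuv)}\quad(u\ge0).\tag{3.1}
$$

The *step* of a base function $Q$ is $S=S_P$ with $P(u)=\cos^2(u/2)Q(u)$. The integral in (3.1) is nonincreasing in $u$. Hence, for $u\ge0$,
$$0\le S(u)\le\frac{Q(u)}{2Q(0)},\qquad S(u+2\pi)\le S(u),\qquad S(\pi)=0 .\tag{3.2}$$

#### Step 3: The squared magnitude and its factorization

Put
$$D_c(\omega)=S(\omega-\pi)-S(\omega+\pi),\qquad D(\omega)=\sum_{n\in\mathbb Z}D_c(\omega+2\pi Mn).\tag{3.3}$$

**Proposition 6.** If the base function $Q$ has type at most $\kappa$, there is an admissible window of length at most $\lceil(\kappa+1)M\rceil$ with $|F(\Omega)|^2=M^2D(M\Omega)$. Its errors satisfy
$$Z_Be_B=2\int_0^\infty S(u)Y_B'(u)\,du,\qquad e_B^*\le\int_0^\infty S(x/\gamma)\Delta(x)\,dx .\tag{3.4}$$

*Proof.* The function $D_c$ is even and integrable. It is nonnegative for $\omega\ge\pi$ by (3.2). For $0\le\omega\le\pi$ it equals $1-S(\pi-\omega)-S(\pi+\omega)$, which is nonnegative by (Q3). Also $D_c(0)=1$, and telescoping gives $\sum_{k\in\mathbb Z}D_c(\omega+2\pi k)=1$. It follows that
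$$\sum_{k=0}^{M-1}D(\omega+2\pi k)=1,\qquad D(0)=1,\qquad D(2\pi k)=0\quad(0<k<M).$$

By the Paley–Wiener theorem, the continuous Fourier transform of $D_c$ vanishes outside $(-\kappa-1,\kappa+1)$. So $D(M\Omega)$ is an even nonnegative trigonometric polynomial of degree less than $(\kappa+1)M$. The Fejér–Riesz theorem gives a real spectral factor, whose sign we choose so that $F(0)=M$.

Finally let $S_0(u)=\operatorname{sgn}(u)S(|u|)$. Almost everywhere,
$$D_c(\omega)-\mathbf 1_{[-\pi,\pi]}(\omega)=S_0(\omega-\pi)-S_0(\omega+\pi).$$
Therefore
$$
\int_{-\pi M}^{\pi M}D(\omega)s^{2m}(\omega+v)\,d\omega-Y_m(v)=\int_0^\infty S(u)\big[Y_m'(v+u)-Y_m'(v-u)\big]du .
$$
This gives (3.4), since a bound on relative error is preserved under positive linear combinations. ∎

### 3.2 Stopband decay

Let $\psi\ne0$ be smooth, even, nonnegative and supported in $[-\kappa/2,\kappa/2]$. Put
$$R_\kappa(u)=1-\int_0^ut\hat\psi(t)^2dt\Big/\int_0^\infty t\hat\psi(t)^2dt .$$
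This even entire function has type at most $\kappa$. It decreases on $[0,\infty)$, tends to zero faster than every power, and increases along the positive imaginary axis. Hence it is a base function.

*Proof of Theorem 1.* Take $Q=R_{\lambda-1}$. By (3.2), $D_c(\omega)\le C_{\lambda,J}(1+|\omega|)^{-2J}$. For $|\omega|\le\pi M$ and $n\neq0$ we have $|\omega+2\pi Mn|\ge\pi M|n|$. Summation in (3.3) gives the same bound for $D$ on this interval, with a constant independent of $M$. ∎

### 3.3 Choice of the base function

The best limiting steps have the form $S_{A^2}$, where $A$ has only real zeros. Such zeros obstruct (Q2). The next lemma restores (Q2) at arbitrarily small cost.

An even entire function of finite type with only real zeros and $A(0)=1$ has the form $\prod_k(1-z^2/t_k^2)$. Thus $|A(x+iy)|$ is nondecreasing in $|y|$, and $A(iy)\ge1$.

**Lemma 7.** Let $A_n$ be such functions, of types at most $\ell_n$. Suppose that they converge locally uniformly to a function bounded by one in modulus on $\mathbb R$. Suppose also that, for a fixed integer $p\ge5$ and nondecreasing functions $q_n\ge0$,
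$$(2+x)^{-p}\le|A_n(x+i)|^2e^{q_n(x)}\le(2+x)^p\qquad(x\ge0).\tag{3.5}$$
Let $a_n\to\infty$ and $\tau,\eta>0$. For large $n$ there is a base function of type at most $a_n(2\ell_n+\tau)+1$ whose step satisfies, for $x\ge0$,
$$
S(x/a_n)\le\frac{Ce^{-q_n(x)}}{(1+x)^3},\qquad S(x/a_n)\le S_{A_n^2}(x)+\frac{\eta e^{-q_n(x)}}{(1+x)^3}.\tag{3.6}
$$
Here $C$ is independent of $n$.

*Proof.* We use the function
$$\varphi(z)=\frac{6(z-\sin z)}{z^3}=3\int_0^1(1-v)^2\cos(zv)\,dv .\tag{3.7}$$
It has type one. On $\mathbb R$ it satisfies $0<\varphi\le1$ and $\varphi(x)\asymp(1+|x|)^{-2}$. Also $\varphi(iy)$ increases from one for $y\ge0$. Set
$$g(z)=\varphi\Big(\frac{\tau z}{3p}\Big)^p,\qquad w(z)=zA_n(z+i)A_n(z-i)g(z),$$
$$U=A_n^2g^3,\qquad V(z)=\int_0^\infty w(t)\,dt-\int_0^zw(t)\,dt .$$

Both $U$ and $V$ are even and of type at most $2\ell_n+\tau$. They are nonnegative on $\mathbb R$, and positive and increasing along the positive imaginary axis. The function $V$ decreases on $[0,\infty)$. By (3.5), with constants independent of $n$,
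$$U(x)\le C(1+x)^{-5p}e^{-q_n(x)},\qquad V(x)\le C(1+x)^{2-p}e^{-q_n(x)}\qquad(x\ge0),$$
$$V(x-1)-V(x)\ge c\,x^{1-3p}e^{-q_n(x)}\qquad(x\ge2).$$
Choose $\eta'>0$, independent of $n$, with $\eta'V(x)\le\eta(1+x)^{-3}e^{-q_n(x)}$. Define
$$Q(u)=(U+\eta'V)(a_nu)\,R_1(u).$$

Condition (Q1) is immediate. For (Q2), let $u\ge0$ and $x=a_n(u+2\pi)$. Since $x\ge2\pi a_n$, for large $n$ we have
$$(U+\eta'V)(a_nu)-(U+\eta'V)(x)\ge\eta'\big(V(x-1)-V(x)\big)-U(x)\ge0 .$$
The decreasing factor $R_1$ preserves this inequality.

Local convergence and the decay bound give $\sup_{\mathbb R}U\le1+o(1)$. Hence $Q(\pi-u)\le Q(0)+o(1)$ and $Q(\pi+u)=o(1)$, uniformly for $0\le u\le\pi$. As $Q(0)\ge1$, condition (Q3) follows.

The first bound in (3.6) follows from (3.2). The second follows from (3.1), because $P(x/a_n)\le A_n(x)^2+\eta'V(x)$ and $P(iy/a_n)\ge A_n(iy)^2\ge1$. ∎

### 3.4 The sufficient window length

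*Proof of the upper bound in Theorem 2.* Fix $r<r_\varepsilon$ and put $\ell=\ln(2b/r)$. Lemma A1 provides functions $A_b$ of type at most $\ell$ that converge to
$$A_\infty(z)=\frac{K_{iz}(r)}{K_0(r)}=\frac1{K_0(r)}\int_0^\infty e^{-r\cosh t}\cos(zt)\,dt .$$
They satisfy (3.5) with $q_n=q_b$, and $|A_\infty|\le1$ on $\mathbb R$. Apply Lemma 7 with $a_n=\gamma$, and then Proposition 6. The resulting window has length at most
$$M\gamma(2\ell+\tau)+2M+1 .$$

By (3.6) and Lemma 5, $S(x/\gamma)\Delta(x)\le C(1+x)^{-3}$. Dominated convergence in (3.1) gives $S_{A_b^2}(x)\to S_{A_\infty^2}(x)$, and $q_b(x)\to\pi x$. The reverse Fatou lemma in (3.4) and Lemma A2(a) now give
$$
\limsup e_B^*\le2\pi\int_0^\infty\Big(S_{A_\infty^2}(x)+\frac{\eta e^{-\pi x}}{(1+x)^3}\Big)\sinh\pi x\,dx\le E(r)+\frac{\pi\eta}2 .
$$
For small $\eta$ this is less than $\varepsilon$. Finally, $2M\gamma=\frac{2B}\pi\cot\alpha$ and $\ell=\ln\frac{4B}{\pi r}$. Let $\tau\downarrow0$ and $r\uparrow r_\varepsilon$. ∎

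## 4 The necessary window length

We extract a step from an arbitrary admissible window and pass to a limit. A window that is too short leads to a contradiction with Lemma A2(b).

Suppose that the lower bound in Theorem 2 fails. Then there are $r>r_\varepsilon$, $\eta>0$ and a sequence of admissible windows with $B\to\infty$ such that
$$e_B\le\varepsilon,\qquad\frac L{M\gamma}\le2\ell-2\delta_M-\eta,\qquad\ell=\ln\frac{2b}r .\tag{4.1}$$
By (2.1) and (2.3),
$$\int_0^{2\pi M}Ds^{2B}\,d\omega\le\frac{2(1+\varepsilon)}{\pi\gamma}.\tag{4.2}$$
Constants in this section are independent of $M$ and $B$.

### 4.1 The step on the real axis

Put
$$T(x)=\sum_{\substack{1\le j\le M\\ j\text{ odd}}}D(j\pi+x/\gamma),$$
where the term $j=M$, if present, has weight $\frac12$. Evenness and power complementarity give $T(x)+T(-x)=1$ and $0\le T\le1$. The type of $T$ is at most $L/(M\gamma)$.

Let $u_0=(M-1)\pi/2$. For $0\le u\le u_0$, each point $j\pi+u$ lies between $\pi+u$ and $2\pi M-\pi-u$. Hence $s(j\pi+u)\ge s(\pi+u)$. For every $\omega$, the sum of $(1+\omega-j\pi)^{-2}$ over odd $j\le\omega/\pi$ is less than two. So (4.2) gives, once $\gamma\ge1$,
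$$\int_0^{\gamma u_0}T(x)\,s^{2B}(\pi+x/\gamma)\,\frac{dx}{(1+x)^2}\le C.\tag{4.3}$$
Here $\gamma u_0\ge\pi bM/16$. On this interval the logarithmic derivative of $x\mapsto s^{2B}(\pi+x/\gamma)$ lies in $[0,\pi]$.

Fix $0<h<1$ and a smooth even probability density $\chi$ supported in $[-h,h]$. Put $T_h=T*\chi$. Its derivative is even and uniformly bounded. For large $B$, (4.3) implies
$$|T_h'(x)|\le C(1+x^2)\,s^{-2B}(\pi+x/\gamma)\qquad(1\le x\le bM/6).$$
In this range the angle in (2.2) satisfies $w\le2x/(bM)\le\frac13$. Therefore
$$s(\pi+x/\gamma)\ge(1+x/b)\cos w\ge(1+x/b)e^{-w^2}.$$

Define $\varrho(v)=4v^2/M^2$ for $0\le v\le M/6$, and $\varrho(v)=\ln(1+v)$ for $v>M/6$. We have shown that
$$|T_h'(x)|\le C(1+x^2)\exp\big(-q_b(x)+\pi b\varrho(|x|/b)\big)\qquad(x\in\mathbb R).\tag{4.4}$$

### 4.2 Passage to the limit

Direct integration gives
$$\int_0^\infty\frac{\varrho(v)}{v^2}dv=\frac2{3M}+\frac6M\ln\Big(1+\frac M6\Big)+\ln\Big(1+\frac6M\Big)\le\delta_M .$$
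For $|t|\le b^{1/3}$ we have $\pi b\varrho(|t|/b)\le\pi b^{-1/3}$. For $|t|>b^{1/3}$ and bounded $z$, the Poisson kernel is at most $(1+o(1))y/(\pi t^2)$. Thus, uniformly for bounded $z$,
$$\mathcal P\big[\pi b\varrho(|\cdot|/b)\big](z)\le2\delta_My+o(1).$$

Apply (1.1) to (4.4). With (4.1) and Lemma A1(a), this yields
$$\ln|T_h'(z)|\le C+2\ln|z+i|+2\operatorname{Re}\Lambda_b(z)-\eta y+o(1)\qquad(y>0).$$
The functions $T_h$ are real on $\mathbb R$ and equal $\frac12$ at zero. By Montel's theorem, a subsequence converges locally uniformly to an entire function $T_\infty$. The limit satisfies $0\le T_\infty\le1$ on $\mathbb R$, $T_\infty(z)+T_\infty(-z)=1$, and
$$|T_\infty'(z)|\le C(1+|z|)^2e^{2\operatorname{Re}\Lambda_\infty(z)-\eta y}\qquad(y\ge0).\tag{4.5}$$

### 4.3 The error of the limit

Fix $X>0$. Terms with $j\ge3$ occur in $T$ only if $M\ge3$. For $|x|\le X$ and large $B$, their arguments lie in disjoint intervals on which $s\ge s(2\pi)\ge\sqrt3$. By (4.2), their total integral over $[-X,X]$ is $O(3^{-B})$.

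For the term $j=1$, use (2.3) and the half of (4.2) over $[0,\pi M]$. We obtain
$$\limsup\ \pi\int_{-X}^XT(x)e^{\pi x}dx\le1+\varepsilon .$$
Since $X$ is arbitrary, convolution with $\chi$ gives
$$1+2\pi\int_0^\infty T_\infty(x)\sinh\pi x\,dx=\pi\int_{\mathbb R}T_\infty(x)e^{\pi x}dx\le e^{\pi h}(1+\varepsilon).$$

Because $2\operatorname{Re}\Lambda_\infty(x)=-\pi|x|$, (4.5) shows that $T_\infty$ has a limit at $+\infty$. The last inequality forces this limit to be zero. Lemma A2(b) now gives $1+E(r)\le e^{\pi h}(1+\varepsilon)$. Letting $h\downarrow0$ contradicts $r>r_\varepsilon$. This completes the proof of Theorem 2. ∎

## 5 Long windows at a fixed order

We prove Theorem 3. Here $M$ and $B$ are fixed, $N=L/M$, and the claimed constant is $2\pi^3\gamma/(3Z_B)$.

Let $A(z)=\operatorname{si}(z/2)$ and $T_0=S_{A^2}$. Up to scaling, $1-2T_0$ is Vaaler's function [6]. By Step 2, $T_0$ has type at most one, and $T_0(2\pi k)=0$ for $k\ge1$. Formula (3.1) gives
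$$
\int_0^\infty xT_0(x)\,dx=\frac1\pi\int_0^\infty\frac{t^2}{\sinh^2(t/2)}\int_0^\infty\frac{\sin^2(x/2)}{x^2+t^2}\,dx\,dt=\int_0^\infty\frac{t\,dt}{e^t-1}=\frac{\pi^2}6 .
$$

**Upper bound.** Apply Lemma 7 with $A_n=A$, $\ell_n=\frac12$, $q_n=0$ and scale $a=(N-3)/(1+\tau)$. The window has length at most $L$. We have $Y_B''(0)=2\pi\gamma$ and $|Y_B'(u)|\le Cu$. So (3.4), (3.6) and the reverse Fatou lemma give
$$\limsup a^2Z_Be_B\le4\pi\gamma\Big(\frac{\pi^2}6+\frac\eta2\Big).$$
Let $\tau,\eta\downarrow0$.

**Lower bound.** Take admissible windows of length at most $L$ along which $N^2e_B$ has a finite limit. The functions $D(\pi+z/N)$ have type at most one and take values in $[0,1]$ on $\mathbb R$. By (1.1), a subsequence converges locally uniformly to a function $T$ with the same properties.

Put $\omega=u-\pi$ in (2.1). For $0\le u\le\pi/2$, the brackets with $k\ge2$ are bounded away from zero. Hence
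$$0\le\int_0^{\pi/2}\big[1-D(\pi+u)-D(\pi-u)\big]du=O(N^{-2}),$$
and so $T(z)+T(-z)=1$. The terms adjacent to the two bin edges give
$$Z_Be_B\ge2\int_0^\pi D(\pi+u)\big[s^{2B}(\pi+u)-s^{2B}(\pi-u)\big]du .$$
Fatou's lemma yields $\lim N^2Z_Be_B\ge4\pi\gamma\int_0^\infty xT(x)\,dx$.

The function $H(x)=x(T(x)-T_0(x))$ is therefore even, integrable and of type at most one. Poisson summation gives $\int_{\mathbb R}H=2\pi\sum_kH(2\pi k)\ge0$. Thus $\int_0^\infty xT\,dx\ge\pi^2/6$, as required. ∎

## 6 Other window sequences

We prove Proposition 4 by reducing to $B=1$ and estimating one autocorrelation value.

In (2.1) write $v=s^2(\omega+2\pi k)$, $v'=s^2(\omega)$ and $u=\pi-|\omega|$. Then
$$v+v'\ge s^2(\pi+u)+s^2(\pi-u)=\frac{1-\cos2\alpha\cos(u/M)}{\sin^2\alpha}\ge2 .$$
Convexity of $t^{B-1}$ gives $v^B-v'^B\ge B(v-v')$. With $d(1)=M^{-1}\sum_kf(k)f(k+1)$, every admissible window therefore satisfies
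$$Z_Be_B\ge BZ_1e_1=\frac{\pi B}{\sin^2\alpha}\big(\operatorname{si}2\alpha-d(1)\big).\tag{6.1}$$

For the window of [1], put $n=N-1$ and $\xi=\pi/(NM)$. Equation (6.10) of [1] says
$$d(1)=\frac{\operatorname{si}2\alpha}{\operatorname{si}\xi}\,\frac{g_Q(1)}{g_Q(0)},$$
where $g_Q$ is the autocorrelation of the base window. By (6.5) of [1], the transform $G$ of the base window vanishes on the grid $z^{NM}=(-1)^n$, except at $z=e^{2i\xi(j-n/2)}$, $0\le j\le n$. Its moduli there are proportional to
$$c_j=\Big(\prod_{k=1}^j\sin k\xi\,\prod_{k=1}^{n-j}\sin k\xi\Big)^{-1}.$$
The trigonometric polynomial $|G|^2\cos\Omega$ has degree less than $NM$, so averaging over this grid is exact. Hence $g_Q(1)/g_Q(0)$ is the mean of $\cos(2\xi(j-n/2))$ with weights $c_j^2$.

Since $\operatorname{si}$ decreases on $[0,\pi]$, the ratio $c_j/\binom nj$ is nondecreasing in $|j-n/2|$. By Chebyshev's sum inequality, the mean of $(j-n/2)^2$ with weights $c_j^2$ is at least its mean with weights $\binom nj^2$. The latter is the hypergeometric variance $n^2/(4(2n-1))\ge n/8$.

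Using $1-\cos t\ge4t^2/\pi^2$ for $|t|\le\pi/2$, we obtain $g_Q(1)/g_Q(0)\le1-2n/(NM)^2$. Also $\operatorname{si}\xi\ge1-2/(NM)^2$. Consequently
$$\operatorname{si}2\alpha-d(1)\ge\frac{2(N-2)}{(NM)^2}\operatorname{si}2\alpha .$$
Now (6.1) and (2.3) give
$$e_B\ge\frac{2B^2(N-2)\cot^2\alpha}{(NM)^2}\ge\frac{B^2(N-2)}{2N^2}\ge\frac{B^2}{6N}.\qquad∎$$

For fixed $\varepsilon$ and large $B$, Theorem 2 excludes $N=1,2$. The windows of [1] then need $N\ge B^2/(6\varepsilon)$.

## 7 Summary and outlook

The two exact window conditions do not limit the decay order once the length factor exceeds one. The cost lies in the accuracy of the measurement. At a zero of large order $2B$, a fixed relative error requires asymptotically $\frac2\pi\cot(\frac\pi{2M})B\ln B$ samples. Asymptotically the same length suffices simultaneously for all positions of the zero and all lower orders.

For fixed $M$, the coefficient of $B$ in the least length is only confined to the interval given by Theorem 2. Its exact value is not determined here. Explicit rates for the $o(1)$ terms and an analysis of rounding errors are also left open.

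## Appendix

Fix $r>0$. Constants may depend on $r$, and Bessel functions are evaluated at $r$ unless indicated. Put
$$A_\infty(z)=K_{iz}/K_0,\qquad\Lambda_\infty(z)=-iz\ln\frac{-2iz}{er}\quad(y\ge0).$$

We use Pólya's theorem ([10]; see also [11, Theorem 4.1]). The even entire function $A_\infty$ has order one, and all its zeros are real and simple. The number of zeros in $(0,t]$ is
$$n_\infty(t)=\frac t\pi\ln\frac{2t}{er}+O(1).\tag{A.1}$$
In particular $A_\infty(z)=\prod_k(1-z^2/t_k^2)$, where $t_k$ are the positive zeros.

### A.1 Approximation of the Bessel function with finite type

**Lemma A1.** Put $\ell=\ln(2b/r)$. For large $b$ there are a function $\Lambda_b$, holomorphic for $y>0$ and continuous for $y\ge0$, and an even entire function $A_b$, with the following properties.

(a) $2\operatorname{Re}\Lambda_b=2\ell y-\mathcal P[q_b]$, and $\Lambda_b\to\Lambda_\infty$ locally uniformly in $y\ge0$.

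(b) $A_b$ has type at most $\ell$ and only real zeros. Also $A_b(0)=1$ and $A_b\to A_\infty$ locally uniformly.

(c) Uniformly in $b$, including $b=\infty$,
$$|\Lambda_b'(z)|\le C\big(1+\big|\ln|z|\big|\big)\quad(y>0),\qquad\big|\ln|A_b(z)|-\operatorname{Re}\Lambda_b(z)\big|\le C\ln(2+|z|)\quad(y\ge1).$$

In particular, $A_b$ and $q_b$ satisfy (3.5) with $p$ independent of $b$.

*Proof.* Define $\theta_b(0)=\theta_\infty(0)=0$ and
$$\pi\theta_b'(t)=\ell+\frac{\ln(t/b)}{1-t^2/b^2},\qquad\pi\theta_\infty'(t)=\ln\frac{2t}r,\qquad
\Lambda_b(z)=\int_0^\infty\ln\Big(1-\frac{z^2}{t^2}\Big)\theta_b'(t)\,dt .$$
Differentiate on the imaginary axis. Use partial fractions and
$$\int_0^\infty\frac{\ln v}{a^2+v^2}dv=\frac{\pi\ln a}{2a},\qquad\int_0^\infty\frac{\ln v}{1-v^2}dv=-\frac{\pi^2}4 .$$
For $b=\infty$ this recovers $\Lambda_\infty$. For finite $b$, analytic continuation gives
$$i\Lambda_b'(z)=\ell+\frac{\ln\zeta-\pi\zeta/2}{1+\zeta^2},\qquad\zeta=-\frac{iz}b,\qquad\Lambda_b(0)=0 .\tag{A.2}$$
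The singularities at $\zeta=\pm i$ are removable.

For $|\zeta|\le\frac12$, the right side of (A.2) equals $\ln(-2iz/r)+O(|\zeta|)$. For $|\zeta|\ge\frac12$ it equals $\ell+O(1)$. This proves the convergence in (a) and the derivative bound in (c).

For $x>0$, (A.2) gives $\operatorname{Re}\Lambda_b'(x)=-\pi/(2(1+x/b))$. By symmetry, $2\operatorname{Re}\Lambda_b=-q_b$ on $\mathbb R$. For fixed $b$ we also have $\Lambda_b(z)+i\ell z=O(\ln(2+|z|))$. So $2\operatorname{Re}\Lambda_b-2\ell y$ is the Poisson integral of its boundary values. This proves (a).

We have $\theta_b\le\theta_\infty$ everywhere, and $\theta_b-\theta_\infty=o(1)$ uniformly on $[0,\sqrt b]$. The identity
$$\frac{\ln(1/v)}{1-v^2}=\int_0^\infty\frac{t\,dt}{(t^2+v^2)(t^2+1)}$$
shows that $\theta_b'$ increases. For large $b$ it is therefore positive on $[\sqrt b,\infty)$. Define
$$n_b(t)=\begin{cases}n_\infty(t),&t\le\sqrt b,\\ n_\infty(\sqrt b)+\lfloor\theta_b(t)-\theta_b(\sqrt b)\rfloor,&t>\sqrt b.\end{cases}$$
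Let $A_b(z)$ be the product of $1-z^2/t^2$ over the jumps $t$ of $n_b$.

By (A.1), $|n_b(t)-\theta_b(t)|\le C\min(1,\sqrt t)$, uniformly in $b$, including $b=\infty$. Integration by parts gives
$$\ln|A_b(z)|-\operatorname{Re}\Lambda_b(z)=-\int_0^\infty\big(n_b(t)-\theta_b(t)\big)\operatorname{Re}\Big(\frac1{t-z}+\frac1{t+z}-\frac2t\Big)dt .$$
For $y\ge1$, the range $t\le2|z|$ contributes $O(\ln(2+|z|))$, and the rest contributes $O(1)$. This completes (c).

The type bound follows from $|A_b(z)|\le A_b(i|z|)$ and $\Lambda_b(iy)/y\to\ell$. The products $A_b$ and $A_\infty$ have the same zeros in $[-\sqrt b,\sqrt b]$. Since $n_b\le\theta_\infty+C$, the sum of the reciprocal squares of their other zeros tends to zero. This proves (b).

Finally, (c) gives $2\ln|A_b(x+i)|=-q_b(x)+O(\ln(2+|x|))$, which is (3.5). ∎

### A.2 The limiting extremal problem

**Lemma A2.**

(a) $\displaystyle 2\pi\int_0^\infty S_{A_\infty^2}(x)\sinh\pi x\,dx=E(r)$.

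(b) Let $T$ be entire and nonnegative on $\mathbb R$. Suppose that $T(z)+T(-z)=1$ and $T(x)\to0$ as $x\to+\infty$. Suppose also that, for some $\eta>0$,
$$|T'(z)|\le C(1+|z|)^2e^{2\operatorname{Re}\Lambda_\infty(z)-\eta y}\qquad(y\ge0).$$
Then $\displaystyle 2\pi\int_0^\infty T(x)\sinh\pi x\,dx\ge E(r)$.

*Proof.* We use the standard relations [13]
$$K_\nu=\frac{\pi(I_{-\nu}-I_\nu)}{2\sin\pi\nu},\qquad I_\nu K_\nu'-I_\nu'K_\nu=-\frac1r,$$
where primes on Bessel functions denote derivatives in the argument. The first gives
$$\operatorname{Im}I_{-ix}=\pi^{-1}K_{ix}\sinh\pi x\qquad(x\in\mathbb R).\tag{A.3}$$
The power series gives $|I_\nu|\le e^{r^2/4}|(r/2)^\nu/\Gamma(\nu+1)|$ for $\operatorname{Re}\nu\ge0$. By Stirling's formula,
$$|I_{-iz}|\le(2+|z|)^Ce^{-\operatorname{Re}\Lambda_\infty(z)}\qquad(y\ge0).\tag{A.4}$$

**(a)** Let $G(z)=I_{-iz}K_{-iz}$. By (A.4), Lemma A1(c) and the monotonicity of $|A_\infty(x+iy)|$ in $y$, this function is polynomially bounded for $y\ge0$.

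On $\mathbb R$ we have $|I_{ix}|^2\le C\sinh(\pi x)/x$ and $|K_{ix}\sinh\pi x|\le\pi|I_{ix}|$. Hence $G(x)=O(1/|x|)$. The Phragmén–Lindelöf principle shows that $(z+i)G(z)$ is bounded in the upper half-plane.

For $\nu>0$, integrate $zG(z)/(z^2+\nu^2)$ over $\mathbb R$ by residues. Taking imaginary parts and using (A.3) gives the classical Kontorovich–Lebedev identity
$$\int_0^\infty\frac{xK_{ix}^2\sinh\pi x}{x^2+\nu^2}\,dx=\frac{\pi^2}2I_\nu K_\nu .$$
By (3.1),
$$S_{A_\infty^2}(x)=\frac{xK_{ix}^2}\pi\int_0^\infty\frac{d\nu}{K_\nu^2\,(x^2+\nu^2)} .$$
Tonelli's theorem now proves (a).

**(b)** In the first quadrant, $\partial_x\operatorname{Re}\Lambda_\infty=-\arctan(x/y)$. This is nonpositive, and at most $-\pi/4$ when $x\ge y$. The hypotheses therefore give $T(z)=-\int_0^\infty T'(z+t)\,dt$ and
$$|T(z)|\le C(1+|z|)^3e^{2\operatorname{Re}\Lambda_\infty(z)-\eta y}\qquad(x,y\ge0).\tag{A.5}$$

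Let $\mathfrak m(z)=I_{-iz}/K_{-iz}$. We first show that its residues at the positive zeros $t_k$ are positive. Differentiate Bessel's equation with respect to $\nu$ and integrate over $(r,\infty)$. At $\nu=-it_k$ this gives
$$rK_\nu'\,\partial_\nu K_\nu=2\nu c_k,\qquad c_k=\int_r^\infty K_{it_k}(t)^2\,\frac{dt}t>0 .$$
The Wronskian gives $rI_\nu K_\nu'=-1$ there. Hence
$$\operatorname{Res}_{z=t_k}\mathfrak m=\frac1{2t_kc_k}>0 .$$

Next we choose contours that avoid these poles. By (A.1), a unit interval at distance $t$ from the origin contains $O(\ln(2+t))$ zeros. Summing over all real zeros $t$,
$$\int_j^{j+1}\ln\Big|\frac{A_\infty(X+i)}{A_\infty(X)}\Big|\,dX=\frac12\sum_t\int_j^{j+1}\ln\big(1+(X-t)^{-2}\big)dX=O(\ln(2+j)).$$
So there are arbitrarily large $X$ with $|A_\infty(X+iy)|\ge X^{-C}|A_\infty(X+i)|$ for $0\le y\le1$. For such $X$, Lemma A1(c) and (A.4) give
$$|\mathfrak m(z)|\le X^Ce^{-2\operatorname{Re}\Lambda_\infty(z)}\tag{A.6}$$
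on the top and right sides of the square $0\le x,y\le X$.

With $\varphi$ from (3.7), put $H(z)=T(z)\varphi(\eta z/n)^n$. Since $|\varphi(z)|\le Ce^{|y|}(1+|z|)^{-2}$, (A.5) and (A.6) show that $H\mathfrak m=O(X^{-2})$ on these two sides, provided the fixed integer $n$ is large enough.

Integrate $H\mathfrak m$ around the square, passing above the real poles, and take imaginary parts. By (A.3),
$$\frac1\pi\int_0^XH(x)\sinh\pi x\,dx=\pi\sum_{t_k<X}\frac{H(t_k)}{2t_kc_k}+\int_0^X\operatorname{Re}H(iy)\,\frac{I_y}{K_y}\,dy+o(1).$$
On $\mathbb R$ we have $0\le H\le T$. The symmetry of $T$ gives $\operatorname{Re}T(iy)=\frac12$, so $\operatorname{Re}H(iy)\ge\frac12$. Letting $X\to\infty$ along the chosen values yields
$$2\pi\int_0^\infty T(x)\sinh\pi x\,dx\ge\pi^2\int_0^\infty\frac{I_y}{K_y}\,dy=E(r).\qquad∎$$
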